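# The Time–Sample Tradeoff of Dimension Folding for Arbitrary Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** After a spline expansion, a functional single index model with $J$ curves and $d$ basis functions has about $J+d$ parameters, against $Jd$ when the curves are stacked. We study how much of this saving can be realized in a given computing time. For every design and every $\ell\le\min(J,d)$, a convex relaxation of least squares runs in time $(nJd)^{O(\ell)}$ and has prediction risk $O\{Jd/(\ell n)\}$, under a linear link with Gaussian or bounded errors. No condition number enters the bound. A sample size $n\gg Jd/\ell$ also suffices in two settings with an unknown link. The first allows any covariate distribution, with a bounded index, a bounded response and a monotone Lipschitz link. The second allows any link that correlates the response with the index, with Gaussian covariates of arbitrary unknown covariance. Under a conjecture on refuting random Boolean equations, the tradeoff for arbitrary covariates is optimal up to a factor $(Jd)^{o(1)}$ at every $\ell$. The results extend to arrays of any fixed order.

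*Key words and phrases:* Dimension folding, Functional data analysis, Hilbert function, Single index model, Statistical–computational tradeoff, Sum of squares.

## 1. Introduction

Air pollution studies record the daily concentrations of several pollutants and relate them to one health outcome. Such curves can be strongly dependent, both over time and across pollutants. For these data, Jiang, Baek, Cao and Ma (2020) proposed that the response $Y$ depend on the $J$ curves $\mathbf X(t)$ only through

$$U=\int_0^1\boldsymbol\beta^{\mathrm T}\mathbf X(t)\alpha(t)\,dt. \tag{1.1}$$

If $\alpha=\sum_{j=1}^d\gamma_jB_j$ in a spline basis, then $U=\boldsymbol\beta^{\mathrm T}\mathbf Z\boldsymbol\gamma$ with $Z_{ij}=\int_0^1X_iB_j$. This is the dimension folding model of Li, Kim and Altman (2010).

Jiang et al. (2020) stress two attractions of their approach. It avoids the linearity and constant variance conditions on the covariates. It also has about $J+d$ parameters, whereas stacking, which gives each curve its own coefficient function, has $Jd$. They suggest that the second feature makes the method usable in high dimensions. Their theory treats a fixed $J$ and concerns a root of nonlinear estimating equations.

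This raises the question of whether the saving can be *computed* when $J$ is large and the covariates are unrestricted. The known ways to solve rank-one least squares for an arbitrary design take time exponential in $\min(J,d)$. Alternating minimization (Zhou, Li and Zhu, 2013) need not reach the global optimum. Nuclear norm methods attain the rate $(J+d)/n$ under restricted isometry or restricted strong convexity (Recht, Fazel and Parrilo, 2010; Negahban and Wainwright, 2011), and dependent curves can violate both. For unrestricted designs, we know of no published guarantee between the rate $Jd/n$ in polynomial time and the rate $(J+d)/n$ in exponential time.

We show that there is a continuum between these extremes: time $(nJd)^{O(\ell)}$ reduces the effective number of parameters from $Jd$ to $Jd/\ell$. In summary:

(i) Under a linear link with Gaussian or bounded errors, one estimator has risk $O\{Jd/(\ell n)\}$ for every design. In particular, for large $J$ and $d$, polynomial time improves the stacking bound by any constant factor.

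(ii) For Gaussian covariates with arbitrary unknown covariance, the same estimator recovers the sample index values up to scale under any link, provided that the response is correlated with the index.

(iii) For any covariate distribution with a bounded index, a bounded response and an unknown monotone Lipschitz link, prediction is consistent once $n\gg Jd/\ell$.

(iv) Under Condition (A) below, an unproved hardness assumption, no procedure with a comparable running time improves (i) or (iii) by a polynomial factor.

For example, let $J=d$ and $n=d^a$ with $1<a<2$. In setting (iii), consistent prediction is possible in time $\exp\{d^{2-a+o(1)}\}$. Under Condition (A), the exponent $2-a$ cannot be lowered. Statements (i)–(iii) use no hardness assumption.

## 2. Methodology

### 2.1 Model and Effective Dimension

We allow arrays $\mathbf Z_i\in\mathbb R^{d_1\times\cdots\times d_k}$, where $k\ge2$ is fixed and $d_1\ge\cdots\ge d_k$. Put $p=\prod_jd_j$. Constants $C$ depend only on $k$. The index is $\langle\mathbf Z,\theta\rangle$, where $\theta=\theta_1\otimes\cdots\otimes\theta_k$ has rank one. Model (1.1) is the case $k=2$. Every matrix $\mathbf Z$ arises from some curves, as is seen by expanding them in the basis dual to the $B_j$.

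The possible vectors of index values form the cone

$$V=\{(\langle\mathbf Z_1,\theta\rangle,\ldots,\langle\mathbf Z_n,\theta\rangle):\theta=\theta_1\otimes\cdots\otimes\theta_k\}\subset\mathbb R^n. \tag{2.1}$$

Let $\mathcal P_\ell$ be the polynomials on $\mathbb R^n$ of degree at most $\ell$, and let $\mathcal I_\ell$ be those that vanish on $V$. The number $h=\dim(\mathcal P_\ell/\mathcal I_\ell)$ is the affine Hilbert function of $V$ at $\ell$. Define

$$H_\ell=\ell\,h^{1/\ell},\qquad D_\ell=\ell\prod_{j=1}^k(1+d_j/\ell).$$

For matrices, $D_\ell=Jd/\ell+J+d+\ell$, which is of order $Jd/\ell$ when $\ell\le\min(J,d)$. In general, $D_\ell$ moves from order $p$ at $\ell=1$ to order $\sum_jd_j$ at $\ell=d_2$. The definition of $H_\ell$ applies to any nonempty $V\subset\mathbb R^n$.

**Proposition 1.** *For the set (2.1) and every design, $H_\ell\le e^kD_\ell$. If instead $V$ is the image of a polynomial map of degree $r$ in $q$ parameters, then $H_\ell\le\ell\,e^r\{1+q/(r\ell)\}^r$.*

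An invertible linear map does not change $h$. This is why the conditioning of the design plays no role below.

### 2.2 Relaxed Least Squares

A *pseudo-expectation* is a linear functional $\widetilde E$ on $\mathcal P_{4\ell}$ such that $\widetilde E1=1$ and $\widetilde Eq^2\ge0$ for all $q\in\mathcal P_{2\ell}$. We write $x$ for the indeterminate in $\mathbb R^n$ and $\mathbf Y$ for the response vector. The estimator is a moment relaxation (Lasserre, 2001) of the projection of $\mathbf Y$ onto $V$.

**Step 1:** Compute $\mathcal I_\ell$. It is the kernel of the linear map that substitutes the parameterization (2.1) into a polynomial.

**Step 2:** Find the smallest $R$ for which some pseudo-expectation satisfies

$$\widetilde Eq^2=0\quad(q\in\mathcal I_\ell),\qquad \widetilde E\{q^2(R-\|\mathbf Y-x\|^2)\}\ge0\quad(q\in\mathcal P_{2\ell-1}). \tag{2.2}$$

**Step 3:** Take such a pseudo-expectation and return $\widehat{\boldsymbol\mu}=\widetilde Ex$.

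The second constraint bounds all the moments, so the smallest $R$ exists by compactness. For fixed $R$, (2.2) is a semidefinite program. For rational data, the running time is $(np)^{O(\ell)}$ times a polynomial in the input length and the number of digits of accuracy. Section S6 verifies this, including the effect of rounding. The estimator needs neither the noise level nor a bound on $\theta$.

### 2.3 Risk Bounds

We start with a fixed design. The model may be misspecified.

**Theorem 1.** *Let $V\subset\mathbb R^n$ be nonempty, and let $\mathbf Y=\boldsymbol\mu+\boldsymbol\xi$ with $\boldsymbol\mu\in\mathbb R^n$. Assume that the $\xi_i$ are independent and centered, and either all $N(0,\sigma^2)$ or all bounded by $\sigma$. Then*

$$\{E\|\widehat{\boldsymbol\mu}-\boldsymbol\mu\|^2\}^{1/2}\le3\inf_{v\in V}\|\boldsymbol\mu-v\|+6\sigma H_\ell^{1/2}.$$

*In particular, if $\mu_i=\langle\mathbf Z_i,\theta\rangle$ with $\theta$ of rank one, then $n^{-1}E\|\widehat{\boldsymbol\mu}-\boldsymbol\mu\|^2\le C\sigma^2D_\ell/n$ for every design.*

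To predict at a new covariate $\mathbf Z_0$, draw independent fair coins $\delta_1,\ldots,\delta_n\in\{0,1\}$ and set $\delta_0=0$. Apply Steps 1–3 to the $n+1$ pairs $(\mathbf Z_i,2\delta_iY_i)$, listed in random order. Let $\widehat Y$ be the fitted value at $\mathbf Z_0$.

**Corollary 1.** *Let $(\mathbf X_i,Y_i)$, $0\le i\le n$, be independent and identically distributed with $|Y|\le1$, and put $\mu(\mathbf X)=E(Y\mid\mathbf X)$. With no condition on the distribution of $\mathbf X$,*

$$E\{\widehat Y-\mu(\mathbf X_0)\}^2\le36\inf_\theta E\{\mu(\mathbf X)-\langle\mathbf Z,\theta\rangle\}^2+CD_\ell/n,$$

*where the infimum is over $\theta=\theta_1\otimes\cdots\otimes\theta_k$.*

Suppose that the spline approximation makes the infimum $O(d^{-2r})$ and that $\ell\le J\le n$. Optimizing over $d$ gives the rate

$$\{J/(\ell n)\}^{2r/(2r+1)}+J/n.$$

At $\ell=1$ this is the stacking rate. At $\ell=J$ it is the rate for a single curve plus the cost of $J$ weights.

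We next leave the conditional distribution of $Y$ given the index unspecified, as in Jiang et al. (2020).

**Theorem 2.** *Let $(\mathbf Z_i,Y_i)$ be independent and identically distributed, with $n\ge2$ and $EY^2<\infty$. Assume that $\mathbf Z$ is centered Gaussian with arbitrary covariance. Assume that $Y$ is independent of $\mathbf Z$ given $U=\langle\mathbf Z,\theta\rangle$, where $\theta$ has rank one and $EU^2>0$. Put $\mathbf U=(U_1,\ldots,U_n)$ and $c_n=\langle\mathbf Y,\mathbf U\rangle/\|\mathbf U\|^2$. Then*

$$n^{-1}E\|\widehat{\boldsymbol\mu}-c_n\mathbf U\|^2\le C\,E(Y^2)\,D_\ell/n.$$

For a fixed law of $(U,Y)$, we have $c_n\to E(YU)/E(U^2)$ in probability. If this limit is nonzero, the index values are recovered up to scale once $n\gg D_\ell$. The sample covariance may be singular, and $Y$ may first be replaced by any square integrable transformation.

For monotone links, Gaussianity can be dropped. The predictor in the next theorem is given in Section S3. It uses linear algebra and no semidefinite programming.

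**Theorem 3.** *Let $(\mathbf Z_i,Y_i)$, $0\le i\le n$, be independent and identically distributed, with $n\ge2$ and $Y\in[0,1]$. Assume that $E(Y\mid\mathbf Z)=f(U)$, where $U=\langle\mathbf Z,\theta\rangle\in[-1,1]$ and $\theta$ has rank one. Assume that $f:[-1,1]\to[0,1]$ is nondecreasing and $K$-Lipschitz, with $K\ge1$. There is a predictor $\widehat Y$, which knows neither $f$, $K$ nor the distribution of $\mathbf Z$, such that*

$$E\{\widehat Y-f(U_0)\}^2\le CK\{(D_\ell+\log n)/n\}^{1/2}.$$

*Its running time is $(np)^{O(\ell)}$ times a polynomial in the input length.*

### 2.4 Optimality of the Tradeoff

The function

$$Q(a_1,a_2;c_1,c_2)=(a_1c_1+a_1c_2+a_2c_1-a_2c_2)/2$$

maps $\{\pm1\}^4$ to $\{\pm1\}$. A *random system of format $(m,m',N)$* consists of $N$ independent equations

$$Q(a_1,a_2;c_1,c_2)\,Q(a_3,a_4;c_3,c_4)=b \tag{2.3}$$

in unknowns $u\in\{\pm1\}^m$ and $v\in\{\pm1\}^{m'}$. In each equation, $a_1,\ldots,a_4$ are distinct random coordinates of $u$ and $c_1,\ldots,c_4$ are distinct random coordinates of $v$, each multiplied by a fair sign. The right side $b$ is an independent fair sign.

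A Boolean circuit *refutes* the format if it never rejects a solvable system and rejects the random system with probability at least $1/2$.

**Condition (A).** *For every $\eta>0$ and all sufficiently large $mm'$, if $\max(m,m')\le N\le(mm')^{1-\eta}$, then no circuit of size at most $\exp\{(mm')^{1-\eta/2}/N\}$ refutes the format $(m,m',N)$.*

This is a conjecture of the type introduced by Feige (2002). Section 3.3 discusses the evidence for it. By a *procedure* we mean a randomized Boolean circuit that reads binary digits of the data. Its output need not correspond to a rank-one coefficient.

**Theorem 4.** *Assume Condition (A), and fix $k\ge2$ and $\epsilon>0$. There is $\delta>0$ such that the following holds for all sufficiently large $p$, all shapes, all $1\le\ell\le d_2$, and every procedure of size at most $\exp(\ell p^\delta)$.*

*(i) If $n\ge D_\ell$, there are a design and a rank-one $\theta$ such that, with $\mu_i=\langle\mathbf Z_i,\theta\rangle$ and $N(0,1)$ errors,*

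$$n^{-1}E\|\widehat{\boldsymbol\mu}-\boldsymbol\mu\|^2\ge p^{-\epsilon}D_\ell/n.$$

*(ii) If $n\le p^{-\epsilon}D_\ell$, there is a distribution satisfying the assumptions of Theorem 3, with $f(u)=(1+u)/2$, for which $E\{\widehat Y-f(U_0)\}^2\ge1/32$.*

*In both parts the covariate entries have $O(\log p)$ bits. For square matrices, Condition (A) is needed only with $m=m'$.*

When $n$ is polynomial in $p$, the size bound covers every algorithm with running time $(np)^{O(\ell)}$. Thus, under Condition (A), Theorems 1 and 3 give the right risk and the right sample size, respectively, up to $p^{o(1)}$. For arrays with all sides equal to $d$ and $\ell\le d$, that sample size is $d^k/\ell^{k-1}$.

## 3. Relation to other estimation methods and lower bounds

### 3.1 The relation with sum of squares and linearization

Barak and Moitra (2016) analyzed tensor completion by bounding the Rademacher complexity of a moment relaxation. Tradeoffs between the degree of the relaxation and the amount of data are known for random and semirandom constraint satisfaction (Raghavendra, Rao and Schramm, 2017; Guruswami, Kothari and Manohar, 2022). Those bounds are normalized by the sizes of the unknowns and the coefficients. With collinear covariates, large coefficients can produce a small index, so such a normalization is too costly. Lemma 1 below is normalized by the fitted values alone.

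Counting polynomials on an algebraic set is a familiar way to solve or refute exact equations (Courtois et al., 2000; Hsieh and Kothari, 2022; Johnston, Lovitz and Vijayaraghavan, 2023; Ünal, 2023). Diakonikolas and Kane (2020) use dimension counts to construct covers. Harrow (2013) uses moments on the symmetric subspace to bound the overlap of random subspaces with product states. We combine these ideas to show that the dimension count controls the risk of a computable estimator, at any noise level and for any design.

### 3.2 The relation with single index methods

Theorem 2 follows the observation of Brillinger (1983) and Li and Duan (1989) that least squares finds the index direction under a misspecified link. The reweighting in Corollary 1 is in the spirit of Koltchinskii, Lounici and Tsybakov (2011).

The predictor of Theorem 3 uses defensive forecasting (Vovk, Takemura and Shafer, 2005). It is known that calibration, together with small residual correlations, handles an unknown monotone link (Gollakota et al., 2023; Okoroafor, Kleinberg and Kim, 2025). Our addition is a computable polynomial that controls the correlation with every folded index.

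### 3.3 The relation with hardness of learning

Deriving hardness of prediction from hardness of refutation follows Daniely, Linial and Shalev-Shwartz (2013) and Vadhan (2017). For sparse regression with ill-conditioned covariates, Buhai, Ding and Tiegel (2024) and Kelner et al. (2024) give evidence of a quadratic gap. The function $Q$ also underlies the predicate of Lombardi and Vaikuntanathan (2017).

The left side of (2.3) is homogeneous of degree four, so the uniform law on the solutions of one equation is three-wise uniform. For $m=m'$, Theorem 1.2 of Kothari et al. (2017) then shows that sum-of-squares refutation needs degree $m^2/N$, up to logarithms. That theorem draws all eight variables from one pool, and a constant fraction of its equations have our two-pool form. The equations are quadratic over $\mathbb F_2$, so Gaussian elimination does not apply directly.

Condition (A) asserts that general circuits do essentially no better than sum of squares. Its rectangular version is our extension, supported by the following fact.

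**Proposition 2.** *If $N\ge\max(m,m')$ and $L=mm'/N\to\infty$, then with probability tending to one the random system has the following property. For uniform $(u,v)$, any set of at most $L/400$ left sides consists of independent fair signs.*

## 4. Discussion

Dimension folding reduces the effective number of parameters for every design, and the reduction is divisible: time $(np)^{O(\ell)}$ buys a factor $\ell$ for matrices. Under Condition (A), the full saving needs time $\exp\{d^{1-o(1)}\}$ for $d\times d$ matrices in the worst case. By Proposition 1, Theorem 1 also applies to higher ranks, polynomial links and other polynomial models.

The results have three main limitations. The lower bound is conditional. The guarantees concern index values and prediction, and we make no claim about inference for $\boldsymbol\beta$. Finally, the procedures establish what is computable in principle, and they are too large for routine use unless $\ell$ is very small.

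## Supplementary Materials

### S1. Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* Substitution embeds $\mathcal P_\ell/\mathcal I_\ell$ in the polynomials of degree at most $\ell$ in each $\theta_j$. Hence

$$h\le\prod_j\binom{d_j+\ell}{\ell}\le\prod_j\{e(1+d_j/\ell)\}^\ell.$$

In the second case, $h\le\binom{q+r\ell}{r\ell}\le[e\{1+q/(r\ell)\}]^{r\ell}$. ∎

Fix $v\in V$ and put $\Delta=x-v$. Let $\mathcal S$ be the symmetric tensors in $(\mathbb R^n)^{\otimes\ell}$. Let $\Pi$ be the orthogonal projection onto

$$\mathcal U=\operatorname{span}\{(z-v)^{\otimes\ell}:z\in V\}.$$

For $\Gamma\in\mathcal S$, the polynomial $\langle\Gamma,\Delta^{\otimes\ell}\rangle$ belongs to $\mathcal I_\ell$ exactly when $\Gamma\perp\mathcal U$. Therefore $\dim\mathcal U\le h$.

For any pseudo-expectation, define

$$s=\widetilde E\|\Delta\|^{2\ell},\qquad\kappa=n^\ell\,\widetilde E\|(I-\Pi)\Delta^{\otimes\ell}\|^2.$$

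The first constraint in (2.2) implies $\kappa=0$. We keep $\kappa$ only for Section S6. Every pseudo-expectation has the following properties.

(a) For affine $l$, $(\widetilde El)^{2\ell}\le\widetilde El^{2\ell}$. Indeed, $t^{2\ell}$ minus its tangent at $\widetilde El$ is a nonnegative univariate polynomial, and hence a sum of squares.

(b) The map $l\mapsto(\widetilde El^{2\ell})^{1/(2\ell)}$ is a seminorm on affine functions. Indeed, $\widetilde El^{2\ell}$ is nonnegative, even and homogeneous. It is convex because its second derivative in direction $l'$ is a positive multiple of $\widetilde E(l^{\ell-1}l')^2$.

(c) $\widetilde E\langle w,\Delta\rangle^{2\ell}\le\|w\|^{2\ell}s$. This follows from the binomial theorem, since $\|w\|^2\|\Delta\|^2-\langle w,\Delta\rangle^2$ is a sum of squares.

Let $\nu(w)=\nu_{V,v}(w)$ be the smallest nonnegative number such that

$$\widetilde E\langle w,\Delta\rangle^{2\ell}\le\nu(w)^{2\ell}(s+\kappa)\quad\text{for all pseudo-expectations}. \tag{S.1}$$

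By (b) and (c), $\nu$ is a seminorm and $\nu(w)\le\|w\|$.

**Lemma 1.** *If $g\sim N(0,I_n)$, then $E\nu(g)^2\le4H_\ell$.*

*Proof.* On $\mathcal S$, put

$$M=\widetilde E\{\Delta^{\otimes\ell}(\Delta^{\otimes\ell})^{\mathrm T}\},\qquad W=I+n^\ell(I-\Pi).$$

The matrix $W^{1/2}MW^{1/2}$ is positive semidefinite with trace $s+\kappa$. Hence $M\preceq(s+\kappa)W^{-1}$. Also $\operatorname{tr}W^{-1}\le h+1$, because $\dim\mathcal U\le h$ and $\dim\mathcal S\le n^\ell$.

Let $g'$ be an independent copy of $g$, and put $\zeta=g+\mathrm ig'$. The binomial theorem gives

$$\widetilde E\langle g,\Delta\rangle^{2\ell}\le\widetilde E\{\langle g,\Delta\rangle^2+\langle g',\Delta\rangle^2\}^\ell=(\zeta^{\otimes\ell})^*M\zeta^{\otimes\ell}.$$

Since $W$ does not depend on $\widetilde E$, it follows that $\nu(g)^{2\ell}\le(\zeta^{\otimes\ell})^*W^{-1}\zeta^{\otimes\ell}$.

We have $E\zeta\zeta^{\mathrm T}=0$ and $E\zeta\zeta^*=2I$. Wick's formula therefore gives $E\{\zeta^{\otimes\ell}(\zeta^{\otimes\ell})^*\}=2^\ell\ell!\,I$ on $\mathcal S$. Thus

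$$E\nu(g)^{2\ell}\le2^\ell\ell!\,(h+1)\le(4H_\ell)^\ell,$$

and Jensen's inequality finishes the proof. ∎

**Lemma 2.** *For every $v\in V$ and every $\mathbf Y$, $\|\widehat{\boldsymbol\mu}-v\|\le2\nu_{V,v}(\mathbf Y-v)$.*

*Proof.* Put $w=\mathbf Y-v$, and define

$$a=\|\Delta\|^2,\qquad b=\|w\|^2-\|\mathbf Y-x\|^2=2\langle w,\Delta\rangle-a.$$

Evaluation at $v$ satisfies (2.2) with $R=\|w\|^2$. The optimal $R$ is no larger, so the chosen pseudo-expectation satisfies $\widetilde E(q^2b)\ge0$ for $q\in\mathcal P_{2\ell-1}$.

The polynomial $a^{2\ell-j}b^j$ is a sum of squares for even $j$. For odd $j$, it is $b$ times a sum of squares of members of $\mathcal P_{2\ell-1}$. In both cases its pseudo-expectation is nonnegative. By the Cauchy–Schwarz inequality and (S.1),

$$s^2\le\widetilde Ea^{2\ell}\le\widetilde E(a+b)^{2\ell}=4^\ell\,\widetilde E\langle w,\Delta\rangle^{2\ell}\le\{2\nu(w)\}^{2\ell}s. \tag{S.2}$$

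So $s\le\{2\nu(w)\}^{2\ell}$. Properties (a) and (c) give $\|\widetilde E\Delta\|^{2\ell}\le s$. ∎

*Proof of Theorem 1.* For each $v\in V$, Lemma 2 and the triangle inequality give

$$\|\widehat{\boldsymbol\mu}-\boldsymbol\mu\|\le3\|\boldsymbol\mu-v\|+2\nu(\boldsymbol\xi).$$

For Gaussian errors, apply Lemma 1.

A centered variable in $[-\sigma,\sigma]$ is a conditional mean of a variable uniform on $\{\pm\sigma\}$. That variable is in turn a conditional mean of $\sigma(\pi/2)^{1/2}g_i$. Since $\nu^2$ is convex, bounded errors satisfy $E\nu(\boldsymbol\xi)^2\le2\pi\sigma^2H_\ell$. Finally, $2(2\pi)^{1/2}<6$. ∎

### S2. Proofs of Corollary 1 and Theorem 2

*Proof of Corollary 1.* First let $\delta_0$ also be a fair coin. Given the curves, the errors $2\delta_iY_i-\mu(\mathbf X_i)$ are independent, centered and bounded by 3. By Theorem 1 and exchangeability, the mean squared error at $\mathbf Z_0$ is at most

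$$18\inf_\theta E\{\mu(\mathbf X)-\langle\mathbf Z,\theta\rangle\}^2+CD_\ell/n.$$

Conditioning on $\delta_0=0$ at most doubles it. ∎

*Proof of Theorem 2.* Gaussian regression gives $\mathbf Z_i=U_i\Lambda+G_i$, where $\Lambda$ is deterministic. The $G_i$ are independent, identically distributed, centered Gaussian arrays. Under the model they are independent of $(\mathbf U,\mathbf Y)$.

Condition on $(\mathbf U,\mathbf Y)$. Put $v=c_n\mathbf U\in V$ and $w=\mathbf Y-v$. Then $w\perp\mathbf U$ and $\|w\|\le\|\mathbf Y\|$.

Let $O$ be an orthogonal $n\times n$ matrix that fixes $\mathbf U$. Applying $O$ to the sample index preserves the conditional law of the design, and it maps $V$ to $OV$. By (S.1), $\nu_{OV,v}(w)=\nu_{V,v}(O^{\mathrm T}w)$. Averaging over $O$, we may replace $w$ by $\|w\|z$, where $z$ is an independent uniform unit vector in $\mathbf U^\perp$.

Let $P$ be the projection onto $\mathbf U^\perp$. For a fixed design, Jensen's inequality and Lemma 1 give

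$$E\nu(z)^2=\frac{E\nu(Pg)^2}{n-1}\le\frac{E\nu(g)^2}{n-1}\le\frac{4e^kD_\ell}{n-1}.$$

Lemma 2 now yields $E\|\widehat{\boldsymbol\mu}-v\|^2\le16e^kD_\ell\,E\|\mathbf Y\|^2/(n-1)$, which proves the theorem. ∎

### S3. Proof of Theorem 3

Put $n_1=n+1$. Insert the new covariate at a uniformly random position in the sample, and relabel the points $1,\ldots,n_1$. We construct forecasts $a_t\in[0,1]$, each using all the covariates and only the responses before position $t$. The predictor $\widehat Y$ is the forecast at the inserted position. Its risk is $n_1^{-1}E\sum_t\{a_t-f(U_t)\}^2$.

*A polynomial bound on correlations.* Form $V\subset\mathbb R^{n_1}$, and take $\Pi$ as in Section S1 with $v=0$. For $w\in[-1,1]^{n_1}$, let the $\zeta_t=e^{\mathrm i\vartheta_t}$ be independent, where $\vartheta_t$ has density $(1+w_t\cos\vartheta)/(2\pi)$. Define

$$\Phi(w)=E_w\|\Pi\zeta^{\otimes\ell}\|^2.$$

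The moment $E_w\zeta_t^j$ equals $1$, $w_t/2$ or $0$ according as $|j|=0$, $|j|=1$ or $|j|\ge2$. Hence $\Phi$ is affine in each $w_t$, and it can be evaluated exactly in the stated time.

For a unit vector $z\in V$, we have $z^{\otimes\ell}\in\mathcal U$. Therefore

$$\Phi(w)\ge E_w|\langle\zeta,z\rangle|^{2\ell}\ge(\langle w,z\rangle/2)^{2\ell}. \tag{S.3}$$

At $w=0$, the matrix $E\{\zeta^{\otimes\ell}(\zeta^{\otimes\ell})^*\}$ is block diagonal, with all-ones blocks of size at most $\ell!$. Hence $\Phi(0)\le\ell!\,h$.

*The forecasts.* Define the ramps

$$\phi_j(a)=\max[-1,\min\{1,2(n_1a-j)+1\}],\qquad0\le j\le n_1+1.$$

Their convex hull contains every nondecreasing function from $[0,1]$ to $[-1,1]$ that is linear between consecutive points $j/n_1$.

Take a rational $\lambda\le1/2$ of order $(\log n_1/n_1)^{1/2}$. With residuals $r_t=Y_t-a_t$, put

$$\Psi_t=\frac{\Phi(r_1,\ldots,r_t,0,\ldots,0)}{\ell!\,h}+\frac1{n_1+2}\sum_j\prod_{i\le t}\{1-\lambda\phi_j(a_i)r_i\}.$$

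Both terms are nonnegative, and $\Psi_0\le2$. Moreover, $\Psi_t-\Psi_{t-1}=S_t(a_t)r_t$, where $S_t$ is a continuous piecewise linear function known before $Y_t$ is seen.

Choose $a_t=0$ if $S_t(0)\le0$. Otherwise choose $a_t=1$ if $S_t(1)\ge0$, and a root of $S_t$ if not. In every case $S_t(a_t)r_t\le0$. The slope of $S_t$ is at most $n_1\Psi_{t-1}$ in absolute value. We may therefore round each root to $O(\log n)$ bits and still have $\Psi_t\le2+t/n_1\le3$.

By (S.3) and $\|\mathbf U\|^2\le n_1$,

$$\sum_tU_tr_t\le2(3n_1H_\ell)^{1/2}. \tag{S.4}$$

Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, we also have, for every $j$,

$$-\sum_t\phi_j(a_t)r_t\le\lambda^{-1}\log(3n_1+6)+\lambda n_1\le C(n\log n)^{1/2}. \tag{S.5}$$

*The risk.* Extend $f$ linearly to $[-2,2]$ so that $f(-2)=0$ and $f(2)=1$. It remains nondecreasing and $K$-Lipschitz. Let $\varphi(j/n_1)$ be the smallest solution of $f(u)=j/n_1$, and interpolate linearly. Then $|f\{\varphi(a)\}-a|\le1/n_1$, and $\varphi/2$ is a convex combination of the ramps.

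Monotonicity and the Lipschitz property give $(u-u')\{f(u)-f(u')\}\ge K^{-1}\{f(u)-f(u')\}^2$. Taking $u=U_t$ and $u'=\varphi(a_t)$,

$$\{U_t-\varphi(a_t)\}\{f(U_t)-a_t\}\ge K^{-1}\{f(U_t)-a_t\}^2-5/n_1.$$

The left side has the same expectation as $\{U_t-\varphi(a_t)\}r_t$. Summing over $t$ and applying (S.4), (S.5) and Proposition 1 proves the theorem. ∎

### S4. Proof of Theorem 4

Put $\eta=\epsilon/(3k)$, $\delta=\eta/4$, $L=\ell p^\eta$ and $T=\lfloor\log_2p\rfloor+1$. Throughout, $p$ is sufficiently large.

*Step 1: encoding a sign vector by a bilinear map.* Write the $i$th equation of a system as

$$(u^{\mathrm T}F_iv)(u^{\mathrm T}G_iv)=b_i,$$

where $F_i$ and $G_i$ have entries in $\{0,\pm1/2\}$. Take $T$ systems $(F_{ti},G_{ti},b_{ti})_{i\le N}$ of format $(m,m',N)$, where $N\le p$. We call them rounds. Define

$$K_{ti}=(F_{ti}-b_{ti}G_{ti})/2,\qquad B_i=\operatorname{diag}(-1,2K_{1i},4K_{2i},\ldots,2^TK_{Ti}).$$

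The matrices $B_i$ define a bilinear map from $\mathbb R^{1+Tm}\times\mathbb R^{1+Tm'}$ to $\mathbb R^N$.

Given a target $y\in\{\pm1\}^N$, start with $I_1=\{i:y_i=1\}$. Call round $t$ *legal* if its system has a solution after the right sides indexed by $I_t$ are negated. In that case, let $(u_t,v_t)$ be the lexicographically first solution, and put $f_{ti}=u_t^{\mathrm T}F_{ti}v_t\in\{\pm1\}$. Then

$$u_t^{\mathrm T}K_{ti}v_t=f_{ti}\,1(i\in I_t).$$

Choose a sign $\sigma_t$ such that $\sigma_tf_{ti}=1$ for at least half of $I_t$. Put $I_{t+1}=\{i\in I_t:\sigma_tf_{ti}=-1\}$. Then

$$\sigma_tu_t^{\mathrm T}K_{ti}v_t=1(i\in I_t)-2\cdot1(i\in I_{t+1}).$$

If all rounds are legal, then $|I_{T+1}|\le2^{-T}N<1$, so $I_{T+1}$ is empty. The sum over rounds telescopes, as in the gambler's doubling strategy:

$$(1,\sigma_1u_1,\ldots,\sigma_Tu_T)^{\mathrm T}B_i\,(1,v_1,\ldots,v_T)=-1+2\cdot1(i\in I_1)=y_i. \tag{S.6}$$

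Thus $y$ is the image of two sign vectors.

*Step 2: all modes.* Let $k'$ be the largest $j$ with $d_j\ge Lp^\eta$, or $k'=1$ if there is none. Put $N_1=d_1$. For $2\le j\le k'$, put

$$m_j=\lfloor(N_{j-1}-1)/T\rfloor,\qquad m_j'=\lfloor(d_j-1)/T\rfloor,\qquad N_j=\lfloor m_jm_j'/L\rfloor.$$

By induction, $m_j,m_j'\ge L$, $m_jm_j'\le p$, and

$$N_j\ge N_{j-1}d_j/(8T^2L)\ge N_{j-1}.$$

So $\max(m_j,m_j')\le N_j\le(m_jm_j')^{1-\eta}$. By Condition (A), no circuit of size $\exp(\ell p^{\eta/2})$ refutes the format $(m_j,m_j',N_j)$. For square matrices, $m_2=m_2'$.

From now on let $N=N_{k'}$. Each mode $j>k'$ has $1+d_j/\ell\le2p^{2\eta}$, and $\ell+d_1\le2d_1$. Consequently

$$N\ge p^{1/k},\qquad128\,p^{-\epsilon}D_\ell\le p^{-2k\eta}D_\ell\le N\le D_\ell. \tag{S.7}$$

For each $2\le j\le k'$, draw $T$ independent random systems of format $(m_j,m_j',N_j)$, and let $\omega$ be the whole collection. After padding with zeros, Step 1 gives bilinear maps $\mathcal B_j:\mathbb R^{N_{j-1}}\times\mathbb R^{d_j}\to\mathbb R^{N_j}$. Define arrays $A_1(\omega),\ldots,A_N(\omega)$ by

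$$(\langle A_i,\theta_1\otimes\cdots\otimes\theta_k\rangle)_{i\le N}=\mathcal B_{k'}(\cdots\mathcal B_2(\theta_1,\theta_2)\cdots,\theta_{k'})\prod_{j>k'}\theta_{j1}.$$

When $k'=1$, the composition is read as $\theta_1$. The entries of the $A_i$ are dyadic rationals with $O(\log p)$ bits, computable from $\omega$ in polynomial time.

Say that $\omega$ *realizes* $y$ if $y_i=\langle A_i(\omega),\theta\rangle$ for all $i$ and some rank-one $\theta$. Order the rounds from $j=k'$ down to $j=2$. The target for $\mathcal B_{k'}$ is $y$. The target for $\mathcal B_{j-1}$ is the first sign vector in (S.6) for $\mathcal B_j$, padded with ones. If every round is legal, then $\omega$ realizes $y$.

*Step 3: realizability cannot be ruled out.*

**Lemma 3.** *Fix $y$. If a circuit $\mathcal C$ of size at most $\exp(\ell p^{\eta/3})$ accepts every $\omega$ that realizes $y$, then $P\{\mathcal C\text{ accepts }\omega\}\ge4^{-kT}$.*

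We use a standard device. The mean of a random Boolean function on inputs of length $p^{O(1)}$ can be approximated to within $p^{-O(1)}$, at all inputs simultaneously, by an average over $p^{O(1)}$ fixed draws of the randomness. This follows from Hoeffding's inequality and a union bound.

*Proof.* We prove by induction on $r$ that, after any legal initial sequence with $r$ rounds remaining, the conditional acceptance probability is at least $4^{-r}$. This holds for $r=0$.

Assume it holds for $r$, and put $a=4^{-r}$. Suppose that some legal sequence with $r+1$ rounds remaining has acceptance probability below $a/4$. Fix that sequence. It determines the set $I_t$ for the next round. Let $\pi$ be the acceptance probability as a function of the next round. By the device above, a circuit of size $p^{O(1)}|\mathcal C|$ computes $\widehat\pi$ with $|\widehat\pi-\pi|<a/4$ everywhere.

Given a system, negate its right sides on $I_t$ and use the result as the next round. Reject if $\widehat\pi<3a/4$.

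A solvable system gives a legal round, so $\pi\ge a$ and it is not rejected. A random system gives a random round, so Markov's inequality yields $\pi<a/2$ with probability above $1/2$, and it is then rejected. This circuit refutes the format and has size below $\exp(\ell p^{\eta/2})$, a contradiction. There are fewer than $kT$ rounds in all. ∎

*Step 4: the two experiments.* For every $\omega$ and every $y\in\{\pm1\}^N$, we generate data and use the procedure to form a sign vector $\widehat y$.

For (i), take $\mathbf Z_i=A_i/4$ and $Y_i=y_i/4+\xi_i$ for $i\le N$. For $i>N$, take $\mathbf Z_i=0$ and $Y_i=\xi_i$. Let $\widehat y_i$ be the sign of $\widehat\mu_i$.

For (ii), sample $(\mathbf Z,Y)=(A_I,(1+y_I)/2)$ with $I$ uniform on $\{1,\ldots,N\}$. Obtain $\widehat y_i$ by thresholding the prediction at $A_i$ at $1/2$.

Let $\psi(\omega,y)$ be the probability of the event $\mathcal E_y$ that $\widehat y$ and $y$ differ in at most $N/4$ places.

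If $\omega$ realizes $y$, these data follow the models in the theorem. Suppose that the procedure violates the stated bound on every such model. A wrong sign contributes at least $1/16$ to the total squared error in (i), and at least $1/(4N)$ to the risk in (ii). By (S.7), the expected number of wrong signs is at most $N/8$. Hence

$$\psi(\omega,y)\ge1/2\quad\text{whenever }\omega\text{ realizes }y. \tag{S.8}$$

Now fix $\omega$. Let $P_0$ replace the responses by pure noise in (i), and by independent fair bits in (ii). Under $P_0$, the law of $\widehat y$ does not depend on $y$. For uniform $y$, Hoeffding's inequality gives $E_yP_0(\mathcal E_y)\le e^{-N/8}$.

In (i), the likelihood ratio with respect to $P_0$ has second moment $e^{N/16}$. So $\psi^2\le e^{N/16}P_0(\mathcal E_y)$ by the Cauchy–Schwarz inequality. In (ii), $\psi\le2^nP_0(\mathcal E_y)$ and $n\le N/128$. In both cases $E_y\psi^2\le e^{-N/16}$. Averaging over $\omega$, we find a fixed $y$ with

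$$P_\omega\{\psi(\omega,y)\ge1/4\}\le16e^{-N/16}.$$

Use the device of Step 3 to approximate $\psi(\cdot,y)$ to within $1/8$. The required digits of the responses are constants of the circuit, whose size is at most $p^{O(1)}\exp(\ell p^{\delta})\le\exp(\ell p^{\eta/3})$. Accept when the approximation is at least $3/8$.

By (S.8), this circuit accepts every $\omega$ that realizes $y$. Its acceptance probability is at most $16e^{-N/16}$, which is below $4^{-kT}$ because $N\ge p^{1/k}$. This contradicts Lemma 3. ∎

### S5. Proof of Proposition 2

Each left side is a combination of 16 monomials $u_iu_{i'}v_jv_{j'}$. A product of $r$ left sides has mean zero unless one can select a monomial from each so that every variable occurs an even number of times.

For a fixed selection, this requires a pairing of the $2r$ indices of $u$ into equal pairs, and likewise for $v$. Each side has at most $r^r$ pairings. The probability is therefore at most $(2r/m)^r(2r/m')^r$. A union bound gives

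$$\sum_{1\le r\le L/400}\binom Nr16^r\Big(\frac{4r^2}{mm'}\Big)^r\le\sum_{1\le r\le L/400}(64er/L)^r\to0.$$

Signs whose nonempty products all have mean zero are independent and fair. ∎

### S6. Computation with finite precision

Step 1 is exact rational linear algebra on matrices of size $(np)^{O(\ell)}$. Expand polynomials in monomials of $x-\mathbf Y$, and let $\{q_j\}$ be a basis of $\mathcal I_\ell$ with orthonormal coefficient vectors. Then $\sum_j\widetilde Eq_j^2$ is a rational linear function of the moments, since it depends only on the projection onto $\mathcal I_\ell$.

For rational $R>0$, the pseudo-expectations satisfying the second constraint in (2.2) form a convex body. The uniform law on a small cube around $\mathbf Y$ gives an interior point. The logarithms of the inner and outer radii are polynomial in the size of the program. The ellipsoid method (Grötschel, Lovász and Schrijver, 1988) therefore finds a point of this body that minimizes $\sum_j\widetilde Eq_j^2$ to within $\tau$, in time polynomial in that size and in $\log(1/\tau)$.

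Accept $R$ if the value found is at most $\tau$. Every $R>0$ that is feasible in (2.2) is accepted. Bisection over the positive multiples of $\tau$ up to $\|\mathbf Y\|^2+\tau$ gives an accepted $R$ with $R\le\|\mathbf Y-v\|^2+\tau$ for all $v\in V$.

Put $w=\mathbf Y-v$. For a unit tensor $\Gamma\perp\mathcal U$, Parseval's identity on the torus bounds the coefficient norm of $\langle\Gamma,\Delta^{\otimes\ell}\rangle$ by $(n^{1/2}+\|w\|)^\ell$. Hence

$$\kappa\le\tau\{n(n^{1/2}+\|w\|)\}^{2\ell}.$$

Repeat (S.2) with $b+\tau$ in place of $b$, and use property (b). This gives $s^{1/\ell}\le2\nu(w)(s+\kappa)^{1/(2\ell)}+\tau$, and so

$$\|\widehat{\boldsymbol\mu}-v\|\le2\nu(w)+\kappa^{1/(2\ell)}+\tau^{1/2}.$$

Taking $\log(1/\tau)$ to be a sufficiently large multiple of $\ell(t+\log n)$ changes the bound of Lemma 2 by at most $2^{-t}(1+\|w\|)$. ∎
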